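# Rereading Is Not Reasoning: BAPO Bounds on Prompt Repetition in LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating a prompt can improve an LLM's answer without generating any extra tokens. We ask *how many* copies of the input a model needs in order to do without chain of thought. In the bounded attention prefix oracle (BAPO) model, two copies solve every problem. Self-consistent BAPOs were introduced to remove this loophole, but no lower bound on their number of copies was known. We prove that with constant bandwidth they need $n^{\Omega(1)}$ copies for binary majority and $\Omega(m)$ copies for reachability on $m$ edges. For majority there is a sharp threshold: the least prefix bandwidth at which polylogarithmically many copies suffice is $(1+o(1))\log\log n$ bits. Triplet matching needs polynomially many copies with one attention layer, but only two copies with two layers. The majority bound rests on a new result about streaming: counting with constant memory takes polynomially many passes, where earlier bounds were logarithmic.

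## 1 Introduction

Chain of thought (CoT) improves large language models (LLMs) at the price of slow, sequential generation. A cheaper intervention is to paste the prompt into the context several times. Leviathan et al. (2025) find that a second copy helps many models when reasoning is disabled, and that a third sometimes helps further.

Can enough rereading replace reasoning? If so, how does the number of copies grow with the input?

The BAPO model of Schnabel et al. (2025) is a natural setting for this question, but its answer is degenerate. Tomlinson et al. (2026) show that a BAPO solves any decision problem from two copies. They therefore introduce *self-consistent* BAPOs (cBAPOs), and argue informally that repetition does not help these. Their argument shows where one construction breaks, and leaves other uses of the copies open.

We define the *copy complexity* of a problem and bound it for the three tasks they study. Our main result is that Majority requires polynomially many copies, for any constant bandwidths and any constant number of layers. Rereading thus takes $n^{1+\Omega(1)}$ tokens of context on a task that CoT solves in $O(n\log n)$. We also find how much bandwidth repetition can save. One copy requires $\Theta(\log n)$ bits, while polylogarithmically many copies require $(1+o(1))\log\log n$ bits.

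Counting the bits that cross a split cannot prove this, since either side can announce its number of ones in about $\log n$ bits. Even without attention, where the model becomes a multi-pass streaming algorithm, the best lower bound we know of for constant memory is $\Omega(\log n)$ passes. We raise it to a polynomial by studying how small automata permute and merge their states.

Finally, Reachability requires linearly many copies, whereas two copies and two layers solve Match3$_n$. So self-consistency does close the general loophole, although doubling still makes one of the three canonical hard problems easy.

## 2 Background

Logarithms are base 2, and $|x|$ is the number of ones in a bit string $x$.

### 2.1 BAPO and cBAPO

We use the multi-layer model with real-valued attention scores.

**Definition 2.1.** An *$\ell$-layer $(a,b)$-BAPO* $(f,g_1,\dots,g_\ell,h)$ acts as follows on a string $z$ split into a prefix $z_{\le k}$ and a nonempty suffix $z_{>k}$.

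- The *prefix oracle* outputs $f(z_{\le k})\in\{0,1\}^a$.
- The *attention function* $g_j$ gives each pair $(z_i,i)$ with $i\le k$ a score in $[0,1]$. The score depends on that pair, $k$, the suffix and $G_1,\dots,G_{j-1}$. The set $G_j$ holds the $b$ best pairs of positive score, or all of them if there are fewer.
- The *suffix oracle* outputs $h(f(z_{\le k}),G_1,\dots,G_\ell,z_{>k},k)$.

The BAPO *solves* a problem if its output is correct for every valid input, every split and every way of breaking ties.

**Definition 2.2** (Tomlinson et al., 2026). The BAPO is a *cBAPO* if some $\ell$-layer $(a,b)$-BAPO $(f,g'_1,\dots,g'_\ell,h')$, with the same prefix oracle, computes $f$ itself on all prefixes of valid inputs.

### 2.2 Problems

- **Majority:** given $x\in\{0,1\}^n$, is $|x|>n/2$?
- **Match3$_n$:** given $x\in\mathbb Z_{n^2}^n$, do some $i<j<n$ satisfy $x_i+x_j+x_n=0$?
- **Reachability:** given $m$ directed edges, one per token, followed by a source and a target, is there a path from the source to the target?

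## 3 BAPO Copy Complexity

Write $x^r$ for $r$ concatenated copies of $x$.

**Definition 3.1.** A cBAPO *solves $p$ from $r$ copies* if it solves $x^r\mapsto p(x)$ on instances of a given size. For given $a,b,\ell$, the *copy complexity* of $p$ is the least such $r$.

The cBAPO may depend on the instance size, and need only be correct and consistent on exact repetitions. Fixed separators between copies would not affect our proofs. In lower bounds we assume $a,b\ge1$.

### 3.1 Summary of Results

**Table 1.** Copy complexity. Bandwidths and layers are constant unless stated. The $n^{O(1)}$ upper bounds use $a=3$.

| Problem | Lower bound | Upper bound |
|---|---|---|
| Majority | $n^{\Omega(1)}$ (Thm. 4.1) | $n^{O(1)}$ (Prop. 5.1) |
| Majority, $a\le(1-\varepsilon)\log\log n$ | $2^{(\log n)^{\varepsilon-o(1)}}$ (Thm. 4.1) | |
| Majority, $a=\log\log n+O(1)$ | | $(\log n)^{O(1)}$ (Thm. 5.2) |
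| Match3$_n$, one layer | $\Omega(n^{1/3})$ (Thm. 4.2) | $n^{O(1)}$ (Prop. 5.1) |
| Match3$_n$, two layers | 2 (Schnabel et al., 2025) | 2 (Thm. 5.3) |
| Reachability | $\Omega(m)$ (Thm. 4.3) | not polynomial unless $\mathsf{NL}\subseteq\mathsf{NC}^1/\mathrm{poly}$ |

## 4 Lower Bounds on Copy Complexity

We first state the bounds for cBAPOs, then the counting theorem behind the bound for Majority. All proofs for this section are in Appendix A.

### 4.1 cBAPO Lower Bounds

Self-consistency lets us run a cBAPO one block at a time: the value of $f$ after a block depends only on its previous value, the block and the attended tokens. For Majority we then proceed in three stages.

1. Divide the input into many blocks and leave one position free in each.
2. Fix the other positions at random, so that attention from a block learns nothing about the free positions of other blocks.
3. Prove a lower bound for the multi-pass streaming algorithm that remains.

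**Theorem 4.1.** Suppose an $\ell$-layer $(a,b)$-cBAPO solves Majority from $r$ copies. Then

1. $r\ge c_a\,(n/b\ell)^{1/(3\cdot2^a-2)}$, where $c_a>0$ depends only on $a$;
2. $\log(n/b\ell)\le 2^{a+O(\sqrt a)}\log(2r)$.

In particular, polylogarithmically many copies require
$$a\ge\log\log n-O\big(\sqrt{\log\log n}\big),$$
even if $b\ell=n^{0.99}$. Theorem 5.2 matches the leading term without using attention.

**Theorem 4.2.** A one-layer $(a,b)$-cBAPO needs $\Omega((n/a^2b)^{1/3})$ copies to solve Match3$_n$.

**Theorem 4.3.** An $\ell$-layer $(a,b)$-cBAPO needs $\Omega(m/(a+b\ell))$ copies to solve Reachability on graphs with $m$ edges and $m+2$ nodes.

The method also shows that one bit of bandwidth can be worth polynomially many copies.

**Corollary 4.4.** Fix $a,b,\ell$ and a prime $q$ with $2^a<q<2^{a+1}$. An $(a+1,0)$-cBAPO decides whether $q$ divides $|x|$ from one copy. An $\ell$-layer $(a,b)$-cBAPO needs $n^{\Omega(1)}$ copies.

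### 4.2 Lower Bounds for Multi-Pass Counting

A *program* of width $w$ and length $t$ has a start state in $[w]$ and two maps $A_i^0,A_i^1:[w]\to[w]$ at each position $i$. A binary word on an interval of positions *induces* the composition of the maps it selects.

An *$r$-pass, $w$-state algorithm* on $t$ bits is a program of length $rt$ that reads $y^r$ and whose final state determines the answer. It therefore knows the current pass and position for free.

Give the positions nonzero rational weights $c_i$, and let a word $y$ have weight $\sum_i c_iy_i$. A *collision* for a family of programs is a pair of words of **different weights** on which each program ends in the same state. Let $N(r,w)$ be the least length at which every family of $r$ programs of width $w$ has a collision, for every choice of weights.

**Theorem 4.5.** For $w\ge2$ and $r\ge1$,

1. $N(r,w)\le(2\cdot3^ww^2r)^{w-1}$;
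2. $\log N(r,w)\le w\,2^{O(\sqrt{\log w})}\log(2r)$.

Part 1 also holds for nonzero weights in $\mathbb F_q$, for any prime $q>w$.

Pigeonhole alone gives two distinct words with the same final states, but their weights may agree. To force different weights, we use a dichotomy. Programs that permute their states have bounded periods, which makes them collide. Programs that merge states can be made to lose a state.

Removing one state at a time proves part 1. Each removal costs a factor exponential in $w$, so this gives only a threshold of $\frac12\log\log n$. For part 2 we remove $d$ states at once, using an auxiliary program of width $2d$ to track which states are occupied.

**Theorem 4.6.** If an $r$-pass, $w$-state algorithm with $w\ge2$ computes Majority on $n$ bits, then
$$r=\Omega_w\big(n^{1/(w-1)}\big)\qquad\text{and}\qquad \log n\le w\,2^{O(\sqrt{\log w})}\log(2r).$$

## 5 Upper Bounds on Copy Complexity

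An $r$-pass, $w$-state algorithm gives a $(\lceil\log w\rceil,0)$-cBAPO on $r$ copies, over any alphabet. The oracle $f$ reports the state, and $h$ and $h'$ continue the run. Tomlinson et al. (2026) use this argument for regular languages.

### 5.1 Upper Bounds via Circuits

We use Barrington's theorem (1989): a depth-$D$ circuit of fan-in two can be evaluated with five states by a fixed sequence of $2^{O(D)}$ instructions, each updating the state according to one input bit.

**Proposition 5.1.** Let $p$ be a decision problem on $n$ tokens of $O(\log n)$ bits each. Some cBAPO with constant $a,b,\ell$ solves $p$ from $n^{O(1)}$ copies if and only if $p\in\mathsf{NC}^1/\mathrm{poly}$.

*Proof.* Given a circuit of logarithmic depth, execute one Barrington instruction per copy.

Conversely, run the cBAPO with one-token suffixes, breaking ties by index. At a given position, each layer's ranking of the polynomially many possible (token, index) pairs depends on $O(\log n)$ bits, namely the current token and the earlier attended sets. Hard-wire all these rankings. The first $b$ pairs present in a ranking can be found in depth $O(\log n)$. Each position's update of $f$, or of the final answer, is then a table lookup on $O(\log n)$ bits. Compute the updates in parallel as maps on $\{0,1\}^a$, and compose them in a balanced tree. ∎

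Majority and Match3$_n$ lie in this class, while Reachability is $\mathsf{NL}$-complete. In contrast, cBAPOs with polynomial CoT solve all of $\mathsf P$ (Tomlinson et al., 2026).

### 5.2 Upper Bounds for Specific Problems

**Theorem 5.2.** A $(\log\log n+O(1),0)$-cBAPO solves Majority from $(\log n)^{O(1)}$ copies.

*Proof.* By Chebyshev's estimates, there is $P=O(\log n)$ such that the primes $q\le P$ have a product $M$ with $n<M\le n^{O(1)}$. Let $\rho_q=|x|\bmod q$. The Chinese remainder theorem gives constants $e_q$ such that
$$S=\sum_q(e_q\rho_q\bmod M)\equiv|x|\pmod M.$$
Thus $|x|>n/2$ exactly when $n/2<S-jM<M$ for some $0\le j<P$.

As a function of the residues, this test has depth $O(\log\log n)$. Indeed, each summand depends on $O(\log\log n)$ bits, and what remains is to add and compare $O(\log n)$ numbers of $O(\log n)$ bits. Barrington's theorem turns the test into $(\log n)^{O(1)}$ instructions, each reading one bit of one residue. Spend one pass per instruction recomputing that residue. This takes at most $5P$ states. ∎

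**Theorem 5.3.** A two-layer $(1,1)$-cBAPO solves Match3$_n$ from two copies.

*Proof.* Let $z=xx$. Call $(i,n+j)$ a *witness* if $i<j<n$ and $z_i+z_{n+j}+z_n=0$. Let $f$ indicate whether a prefix contains a witness. On all of $z$ this is the answer, so it suffices to compute $f$ across any split $k$.

The first layer attends to index $n$. The second layer therefore knows $z_n$, from attention or from the suffix, whenever a witness is possible. It gives score 1 to each prefix pair $(z_i,i)$ that forms a witness with a suffix index, and score 0 to the rest.

A witness with $n+j\le k$ is reported by the prefix oracle. One with $i\le k<n+j$ makes $G_2$ nonempty. One with $k<i$ lies in the suffix, as does $z_n$. The suffix oracle outputs the OR of these three tests. ∎

## 6 Related Work

The empirical benefit of repetition is documented by Xu et al. (2024) and Leviathan et al. (2025). The closest theory is due to Arora et al. (2024), who use set disjointness to bound the state size of recurrent models on repeated prompts. In their lower bound, earlier tokens are accessible only through the recurrent state. Our model and problems come from Schnabel et al. (2025) and Tomlinson et al. (2026). Our treatment of attention is a randomized relative of their masking arguments and of Hahn's (2020) restrictions.

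For Majority, Braverman et al. (2024) prove that $r$ passes require $\Omega((\log n)/r)$ bits, even with small error on random inputs. Alon and Maass (1988) and Babai et al. (1990) prove that constant-width branching programs, which may read the input in any order, need length $\Omega(n\log n)$. These results cover more general algorithms than Theorem 4.6, but in its setting they give only $\Omega(\log n)$ passes.

Several of our ingredients have precedents. Barrington and Straubing (1995) use the algebra of transition maps to prove superlinear lower bounds for bounded-width programs. Reducing width by forcing states to merge appears in Brody and Verbin (2010) and Meka et al. (2019). The transversal property of minimum-rank maps in Lemma A.4 is standard in finite semigroup theory. The communication arguments for disjointness and inner product are classical, as is counting by residues.

## 7 Discussion

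**Implications for prompt repetition.** A second copy lets early tokens be processed in light of late ones, which is what Match3$_n$ needs. However, copies give a cBAPO nowhere to record intermediate results. For Majority this makes rereading polynomially longer than CoT. Our bounds concern context length, and copies can still be faster in practice because they are processed in parallel.

**Open theoretical questions.** The exponent in Theorem 4.1 decreases with $a$, and we do not know whether it must. Does Majority need $n^{1-o(1)}$ copies at every constant bandwidth? The right exponent for one-layer Match3$_n$ is also open, as is the threshold for randomized models.

**Limitations.** The results are asymptotic and concern exact computation in an abstract model. The quantity $\log\log n$ is small at realistic input sizes, and we have not run experiments.

## References

- Alon, N. and Maass, W. Meanders and their applications in lower bounds arguments. *JCSS* 37, 1988.
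- Arora, S. et al. Just read twice: closing the recall gap for recurrent language models. arXiv:2407.05483, 2024.
- Babai, L., Pudlák, P., Rödl, V., and Szemerédi, E. Lower bounds to the complexity of symmetric Boolean functions. *Theoretical Computer Science* 74, 1990.
- Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS* 38, 1989.
- Barrington, D. A. M. and Straubing, H. Superlinear lower bounds for bounded-width branching programs. *JCSS* 50, 1995.
- Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., and Zhang, J. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283, 2024.
- Brody, J. and Verbin, E. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.
- Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
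- Hanson, D. On the product of the primes. *Canadian Mathematical Bulletin* 15, 1972.
- Leviathan, Y., Kalman, M., and Matias, Y. Prompt repetition improves non-reasoning LLMs. arXiv:2512.14982, 2025.
- Meka, R., Reingold, O., and Tal, A. Pseudorandom generators for width-3 branching programs. *STOC*, 2019.
- Schnabel, T., Tomlinson, K., Swaminathan, A., and Neville, J. Lost in transmission: when and why LLMs fail to reason globally. arXiv:2505.08140, 2025.
- Tomlinson, K., Schnabel, T., Swaminathan, A., and Neville, J. Reasoning about reasoning: BAPO bounds on chain-of-thought token complexity in LLMs. arXiv:2602.02909, 2026.
- Xu, X. et al. Re-reading improves reasoning in large language models. arXiv:2309.06275, 2024.

## A Proofs

### A.1 Proofs from Section 4.2

The function $N$ is nondecreasing in both arguments, and $N(r,1)=1$. Collisions exist at every length at least $N(r,w)$, by appending a common suffix. Put
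$$\Gamma=3^ww^2r.$$
Lemmas A.1–A.3 hold for weights in $\mathbb Q$ or in $\mathbb F_q$ with $q>w$.

**Lemma A.1.** Consider $r$ programs of width $w$ and length $t\ge\Gamma$, all of whose maps are permutations. There are two words of different weights that induce the same permutation in each program.

*Proof.* Let $E=\operatorname{lcm}(1,\dots,w)$. Then $E\le3^w$ (Hanson, 1972), and $E$ is nonzero in the field of weights. Collect the maps at position $i$ into elements $\gamma_i^0,\gamma_i^1$ of the group $S_w^r$. Let $V_i$ be the set of all products $\gamma_1^{y_1}\cdots\gamma_i^{y_i}$.

Suppose the conclusion fails. Then the product of a length-$i$ word determines its weight, since otherwise we could append a common suffix. Write $\varphi_i(s)$ for the weight determined by $s\in V_i$. Put
$$V'=V_{i-1}\gamma_i^0\subseteq V_i,\qquad \sigma=(\gamma_i^0)^{-1}\gamma_i^1.$$
For $s\in V'$ we have $s\sigma\in V_i$ and $\varphi_i(s\sigma)=\varphi_i(s)+c_i$.

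No coset $s\langle\sigma\rangle$ lies inside $V'$, since $\sigma^E=1$ would then give $Ec_i=0$. So every coset that meets $V'$ contains some $s\in V'$ with $s\sigma\in V_i\setminus V'$. Cosets have at most $E$ elements, and hence
$$|V_i|\ge(1+1/E)\,|V_{i-1}|.$$
It follows that $|V_t|\ge2^{t/E}\ge2^{w^2r}>(w!)^r$, a contradiction. ∎

Fix $r$. Say that a length $\Lambda$ *reduces $w$ to $w'$* if, for any $r$ programs of width $w$ and length $\Lambda$ and any nonzero weights, there are words $u,v$ of different weights such that in each program either

- $u$ and $v$ induce the same map, or
- the images of the two induced maps lie in a common set of at most $w'$ states.

**Lemma A.2.** If $\Lambda$ reduces $w$ to $w'\ge1$, then $N(r,w)\le\Lambda\,N(r,w')$.

*Proof.* Take $N(r,w')$ consecutive blocks of length $\Lambda$, and choose such a pair $u_s,v_s$ in block $s$. Read $u_s$ as the letter 0 and $v_s$ as the letter 1, and give the new position their nonzero weight difference.

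At most $w'$ states of each program are now reachable at each block boundary. This holds at the start, is preserved by blocks of the first kind, and is guaranteed after blocks of the second kind. After renaming states, the new programs have width $w'$. A collision for them expands to one for the original programs. ∎

**Lemma A.3.** For $w\ge2$, the length $\Gamma+r$ reduces $w$ to $w-1$.

*Proof.* Scan the positions from right to left, with all programs initially *uncut*. If some letter at the current position acts non-injectively in an uncut program, fix the position to that letter. Every uncut program in which this letter is non-injective is then *cut* at this position. If there is no such letter, leave the position free.

Each fixed position cuts a program, so at least $\Gamma$ positions stay free. In each program, all allowed letters to the right of its cut are permutations. If it is never cut, all allowed letters are permutations.

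Temporarily replace each program's maps at and before its cut by the identity. Absorb the fixed positions into neighboring free ones and apply Lemma A.1. We obtain words $u,v$ of different weights that respect the fixed letters.

In an uncut program, $u$ and $v$ induce the same map. In a cut program, their suffixes starting at the cut induce the same non-injective map. Its image has at most $w-1$ states and contains the images of both full words. ∎

The next lemma removes many states while paying the factor $\Gamma$ only once. The *rank* of a word in a program is the size of the image of its induced map.

**Lemma A.4.** For $1\le d\le w/2$, the length
$$(2r^2+1)^{d+1}\cdot\Gamma\cdot N(rw,2d)$$
reduces $w$ to $w-d$.

*Proof.* **Choosing a window.** Divide the positions into windows of length $\Gamma\cdot N(rw,2d)$. View these, in order, as the leaves of a complete $(2r^2+1)$-ary tree of depth $d+1$. Each node is an interval $I$. For program $j$, set
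$$\mu_j(I)=\max\{w-d,\ \text{the least rank of a word on } I\}.$$
This value cannot decrease from a parent to a child. Call a child *$j$-tight* if its value equals its parent's.

Walk down from the root. At each node, avoid the first $r$ and the last $r$ of the $j$-tight children, for every $j$. This excludes at most $2r^2$ children, so the walk reaches a leaf $W$.

The path has $d+2$ nodes, and $\mu_j$ has $d+1$ possible values. Hence for each $j$ the walk enters some $j$-tight child. That child has at least $r$ siblings on each side that are also $j$-tight. For each $j$ in turn, choose one such sibling $P_j$ on the left and one $Z_j$ on the right, unused by earlier programs. All chosen intervals are disjoint from one another and from $W$.

On $P_j$ and $Z_j$, write words of least rank for program $j$. Write zeros at all other positions outside $W$. If $\mu_j(Z_j)=w-d$, the fixed suffix starting at $Z_j$ has rank at most $w-d$. Such a program meets the requirement however we fill $W$. It remains to handle the other programs.

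**Few states have uncertain occupancy.** Fix a program $j$ with $\mu=\mu_j(Z_j)>w-d$. By tightness, every word on the common parent of $P_j$ and $Z_j$ has rank at least $\mu$. So for any filling of $W$, the word from the start of $P_j$ to the end of $Z_j$ has rank exactly $\mu$.

Let $C$ be the image of the fixed word running from the start of $P_j$ up to $W$. Every run enters $W$ in a state of $C$. For a word $y$ on the first $\tau$ positions of $W$, let $Cy$ be the image of $C$ under $y$. Then $|Cy|=|C|=\mu$.

Let $z_\tau$ be the map induced by zeros on the rest of $W$, followed by the fixed letters through the end of $Z_j$. It has rank $\mu$ and sends every $Cy$ bijectively onto its image. Thus every $Cy$ meets each nonempty fiber of $z_\tau$ exactly once.

The fibers with more than one element cover at most $2(w-\mu)<2d$ states. Choose a set $U_\tau$ of exactly $2d$ states containing them, and let $O_\tau=[w]\setminus U_\tau$. Then
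$$O_\tau\subseteq Cy\qquad\text{for all }y\in\{0,1\}^\tau.\tag{1}$$

**Tracking occupancy in width $2d$.** We build an auxiliary program whose states at time $\tau$ are $U_\tau$. Let $A$ be either map at position $\tau+1$ of $W$. It is injective on every $Cy$, and so on $O_\tau$. Since $|O_\tau|=|O_{\tau+1}|$, the sets
$$X=A(O_\tau)\setminus O_{\tau+1},\qquad Y=O_{\tau+1}\setminus A(O_\tau)$$
have equal size. Fix a bijection $\psi:Y\to X$, and define $A':U_\tau\to U_{\tau+1}$ by
$$A'(s)=\begin{cases}A(s)&\text{if }A(s)\in U_{\tau+1},\\ \psi(A(s))&\text{if }A(s)\in Y,\\ \text{arbitrary}&\text{otherwise.}\end{cases}$$

Let $D=Cy\cap U_\tau$. The set $A(Cy)$ is the disjoint union of $A(O_\tau)$ and $A(D)$, and it contains $O_{\tau+1}$ by (1). Hence $A(D)\cap O_{\tau+1}=Y$, which gives
$$A'(D)=\big(A(D)\cap U_{\tau+1}\big)\cup X=A(Cy)\cap U_{\tau+1}.\tag{2}$$
By (1) and (2), the map that $y$ induces in the auxiliary program determines the set $Cy$.

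**Filling the window.** Split $W$ into $\Gamma$ pieces of length $N(rw,2d)$. On each piece, run every auxiliary program from each of its $2d$ states. This is a family of at most $rw$ programs of width $2d$. So piece $s$ has words $u_s,v_s$ of different weights that induce the same map in each auxiliary program.

Allow only these two words on piece $s$. In each remaining original program, the image $C_s$ of $C$ after $s$ pieces is then independent of the choices. Both $u_s$ and $v_s$ induce bijections $C_{s-1}\to C_s$. Number each $C_s$ by $[\mu]$ and extend these bijections by the identity to $[w]$.

Apply Lemma A.1 to these $\Gamma$ binary choices, weighted by their weight differences. It gives two fillings of $W$ of different weights that act identically on $C$, in every remaining program. Since every run enters $W$ in $C$, the two full words induce the same map. ∎

**Proof of Theorem 4.5.** Lemmas A.2 and A.3 give $N(r,w)\le2\cdot3^ww^2r\cdot N(r,w-1)$, which proves part 1.

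For part 2, write $T=\log N$. Lemmas A.2 and A.4 give
$$T(r,w)\le T(r,w-d)+T(rw,2d)+O(w\log2r)\qquad(1\le d\le w/2).\tag{3}$$
Let $\kappa=\lceil\sqrt{\log w}\,\rceil$ and $K=2^\kappa$, so that $w\le K^\kappa\le4^\kappa w$. For $i\ge2$, pass from width $K^i$ to width $K^{i-1}$ by applying (3) $2(K-1)$ times with $d=K^{i-1}/2$. By monotonicity,
$$T(r,K^i)\le2K\,T(rK^i,K^{i-1})+O(K^{i+1}\log2r).$$
Part 1 gives the base case $T(r,K)=O(K^2\log2r)$. As we unroll from $i=\kappa$, the first argument never exceeds $r2^{\kappa^3}$. Therefore
$$T(r,w)\le\sum_{i=1}^{\kappa}(2K)^{\kappa-i}\,O\big(K^{i+1}(\kappa^3+\log2r)\big)\le w\,2^{O(\kappa)}\log2r.\qquad∎$$

**Lemma A.5.** If an $r$-pass, $w$-state algorithm computes Majority on $t$ bits, then $t<2N(rw,w)$. If it instead tests $|y|\equiv c\pmod q$ for a prime $q>w$, then $t<\max\{2q,2N(rw,w)\}$, with $N$ taken over $\mathbb F_q$.

*Proof.* Each pass, started from each state, gives a program on the first $\lfloor t/2\rfloor$ bits. If $t\ge2N(rw,w)$, these $rw$ programs have a collision $u,v$ for unit weights. By induction on the passes, the algorithm answers identically on $uz$ and $vz$ for every completion $z$.

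For Majority, assume $|u|<|v|$ and choose $|z|=\lfloor t/2\rfloor-|u|$. For the modular test, choose $z$ with $|uz|\equiv c$, which is possible when $t\ge2q$. In both cases the correct answers differ. ∎

**Proof of Theorem 4.6.** Combine Lemma A.5 with Theorem 4.5. ∎

### A.2 Proofs from Section 4.1

Break all attention ties by index, and call $(G_1,\dots,G_\ell)$ the *view*. An *edit* changes the tokens at a set of prefix indices.

**Lemma A.6.** Fix the attention functions, the split and the suffix.

1. If an edit changes the view, then an edited index occurs in the view before or after the edit.
2. If several edits on disjoint index sets each preserve the view, then so does any combination of them.

*Proof.* For part 1, consider the first layer that changes. Its scoring rule is the same on both inputs. If neither attended set contained an edited index, both would consist of the best unedited pairs and would be equal.

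For part 2, induct on the layers. Given the earlier layers, $G_j$ is preserved exactly when its pairs remain present and no new pair qualifies to enter it. A new pair qualifies if it has positive score and either $|G_j|<b$ or it outranks the last pair of $G_j$. These conditions can be checked separately for each edit. ∎

Partition $x$ into at least two consecutive blocks, and partition every copy in the same way. A *step* reads one block of one copy. The first step evaluates $f$ on the first block. Every later step uses the split just before its block, with that block as the suffix. The last step applies $(g_1,\dots,g_\ell,h)$ to obtain the answer. The intermediate steps apply $(g'_1,\dots,g'_\ell,h')$ to update $f$. The result of a step depends only on the previous value of $f$, the block and the view.

Now suppose each block $i$ has one *switch*, a position holding one of two tokens according to a bit $y_i$. All other tokens are fixed. Write $x(y)$ for the resulting input and $e_i$ for the $i$th unit vector. We also allow a final block with no switch, for which we set $e_i=0$.

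Switch $j\ne i$ *disturbs* a step on block $i$ in *setting* $\beta\in\{0,1\}$ if the step has different views on $x(\beta e_i)$ and $x(\beta e_i+e_j)$.

**Lemma A.7.** If no switch disturbs any step in either setting, then $y\mapsto p(x(y))$ has an $r$-pass, $2^a$-state algorithm.

*Proof.* Changing a switch edits all its copies in the prefix, and different switches edit disjoint sets. By Lemma A.6(2), the view of a step on block $i$ depends only on $y_i$. The step is thus a map on $\{0,1\}^a$ selected by $y_i$, where the last step stores the answer bit. A block without a switch gives a fixed map, which we merge into the preceding step. ∎

**Proof of Theorem 4.1.** Let $w=2^a$ and $t=\lfloor(n/32rb\ell)^{1/3}\rfloor$. We show that $t<2N(rw,w)$, and may assume $t\ge2$.

Partition $[n]$ into $t$ blocks of lengths $L_i\ge L=\lfloor n/t\rfloor>n/2t$. Choose integers $k_i\in[L_i/4,3L_i/4]$ with
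$$\sum_i k_i=\lfloor n/2\rfloor-\lfloor t/2\rfloor.$$
This is possible because the attainable sums include all integers between $n/4+t$ and $3n/4-t$, and $t\le n/32$.

Independently fill each block $i$ with a uniform string containing $k_i$ ones. Choose one of its zeros uniformly as the switch, and let the switch hold $y_i$. Then
$$|x(y)|=\lfloor n/2\rfloor-\lfloor t/2\rfloor+|y|,\tag{4}$$
so $x(y)$ has a majority of ones exactly when $y$ does.

Fix a step on block $i$, a setting $\beta$ and a switch $j\ne i$. Conditioned on the string $x(\beta e_i)$, switch $j$ is uniform among the at least $L/4$ zeros of its block. Conditioned on $x(\beta e_i+e_j)$, it is uniform among the at least $L/4$ ones of its block. In each case the string determines the view, which involves at most $b\ell$ positions of $x$. By Lemma A.6(1), a disturbance has probability at most $8b\ell/L$.

There are at most $2rt^2$ choices of step, setting and switch, and
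$$16rt^2b\ell/L<32rb\ell t^3/n\le1.$$
So some outcome has no disturbance. Lemmas A.7 and A.5 give $t<2N(rw,w)$, and hence
$$n/b\ell<256\,r\,N(rw,w)^3.$$
The two parts now follow from the two parts of Theorem 4.5. ∎

**Proof of Corollary 4.4.** A counter modulo $q$ gives the upper bound. For the lower bound, use the construction above. By (4), the resulting algorithm tests $|y|\equiv c\pmod q$ for a fixed $c$. Apply the modular case of Lemma A.5 and Theorem 4.5(1). ∎

**Proof of Theorem 4.2.** Let $t=\lfloor\sqrt{n/256rb}\rfloor$. We show that $t\le(2r-1)a$, which gives $n<1024a^2br^3$. We may assume $t\ge1$.

Partition $[n-1]$ into $2t$ blocks, each of length at least $L=n/4t$, and let $\{n\}$ be a final block without a switch. Independently and uniformly choose $x\in\mathbb Z_{n^2}^n$, a switch position in each of the $2t$ blocks, and values $v_1,\dots,v_t\in\mathbb Z_{n^2}$. Put $v_{t+i}=-x_n-v_i$. Setting $y_i=1$ replaces the token at switch $i$ by $v_i$.

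Apart from the pairs $(v_i,v_{t+i})$, any two of $x_1,\dots,x_{n-1},v_1,\dots,v_{2t}$ sum to $-x_n$ with probability $1/n^2$. Since $2t\le n/8$, an accidental match has probability at most $(n+2t)^2/2n^2<2/3$. If none occurs, the answer on $x(y)$ is
$$\bigvee_{i\le t}(y_i\wedge y_{t+i}).$$

Fix a step on a block $i\le2t$ and a setting $\beta$. Let $S$ be the set of positions of $x$ that the step would attend to if all copies of position $n$ were ignored. Since there is one layer, $S$ depends only on the first $n-1$ tokens. It has size at most $b$ and contains every attended position other than $n$.

Any two of the values $v_j$ are jointly uniform and independent of $x_1,\dots,x_{n-1}$. Therefore, in each of $x(\beta e_i)$ and $x(\beta e_i+e_j)$, the first $n-1$ tokens are uniform and independent of the switch positions. By Lemma A.6(1), some switch disturbs this step with probability at most
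$$\frac2L\sum_j\mathbb E\,|S\cap\text{block }j|\le\frac{2b}{L},$$
where the expectation is over uniform tokens. For a step on the final block, the entire strings $x(0)$ and $x(e_j)$ are each uniform and independent of the switch positions. The same bound then holds, with $S$ the set of attended positions.

There are at most $5rt$ pairs of a step and a setting. So a disturbance has probability at most $40rbt^2/n<1/3$, and some outcome has neither a disturbance nor an accidental match. Lemma A.7 gives an $r$-pass, $2^a$-state algorithm that decides whether two subsets of $[t]$ intersect.

Record its state at the $2r-1$ crossings between the two halves of its input. Suppose distinct inputs $(Y,\overline Y)$ and $(Z,\overline Z)$ had the same record. The algorithm would then call both $(Y,\overline Z)$ and $(Z,\overline Y)$ disjoint, although one of these pairs intersects. Hence $2^t\le2^{(2r-1)a}$. ∎

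**Proof of Theorem 4.3.** Let $t=\lfloor m/6\rfloor$. We encode $\alpha,\beta\in\{0,1\}^t$ in two blocks, with $i\in[t]$ and $c,e\in\{0,1\}$.

- The first block lists the edges $(i,c)\to(i,c,\alpha_i)$.
- The second lists the edges $(i,c,e)\to(i+1,c\oplus e\beta_i)$, then $m-6t$ loops on fresh nodes, then the source $(1,0)$ and target $(t+1,1)$.

The graph has $m$ edges and $m+2$ nodes. The answer is $\langle\alpha,\beta\rangle\bmod2$, and each token depends on at most one of the $2t$ bits.

For a step on one block, call a bit of the other block *sensitive* if flipping it changes the view. Take $(\alpha,\beta)$ uniform. Flipping a bit preserves this distribution. So by Lemma A.6(1), a bit is sensitive with probability at most twice the probability that a token depending on it is attended. Each step therefore has at most $2b\ell$ sensitive bits in expectation.

Let $R$ be the set of bits that are sensitive for some step. By Markov's inequality, at least $2^{2t-1}$ inputs have $|R|\le s$, where $s=8rb\ell$. Give each such input a *signature*, consisting of $R$, the values of the bits in $R$, the $2r-1$ values of $f$, and the answer.

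Suppose $(\alpha,\beta)$ and $(\alpha',\beta')$ share a signature, and consider $(\alpha,\beta')$. By Lemma A.6(2), its steps on the first block have the views they have on $(\alpha,\beta)$. Its steps on the second block have the views they have on $(\alpha',\beta')$. By induction on the steps, it has the same values of $f$ and the same answer.

Each signature class thus lies in a rectangle $\mathcal A\times\mathcal B$ on which the inner product is constant. For $\alpha_0\in\mathcal A$, the set $\mathcal A+\alpha_0$ is orthogonal to $\mathcal B$, so $|\mathcal A||\mathcal B|\le2^t$. There must be at least $2^{t-1}$ signatures.

If $s>t/20$, then $rb\ell=\Omega(t)$. Otherwise, the entropy bound for binomial sums shows that the number of signatures is at most
$$2^{2ra}\,2^s\sum_{j\le s}\binom{2t}{j}\le2^{2ra+0.05t+0.34t},$$
which forces $ra=\Omega(t)$. In both cases $r(a+b\ell)=\Omega(m)$. ∎
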